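# HYPERSPECTRAL SUPER-RESOLUTION UP TO THE GENERIC RANK: POLYNOMIAL-TIME APPROXIMATE FACTORIZATION OF GAUSSIAN CPD TENSORS WITH LOGARITHMICALLY MANY BANDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coupled canonical polyadic decomposition (CPD) fuses a hyperspectral image (HSI) and a multispectral image (MSI). The CPD of an $n\times n$ MSI with $k$ bands stays unique up to a rank of about $nk/2$, the generic rank. Published polynomial-time algorithms for such thin tensors stop below $2n$. We close this gap for approximate recovery of noiseless tensors with i.i.d. Gaussian factors, when $k$ is a large enough constant times $\log n$. For every $\varepsilon>0$, a polynomial-time algorithm recovers the factors with mean squared error $\varepsilon$ at every rank up to $(1-\varepsilon)nk/2$. It needs no initial guess or side information. Given an $m\times m$ HSI and known separable degradation, it recovers the super-resolution image to the same accuracy at ranks from $n$ to $(1-\varepsilon)\min\{nk/2,m^2\}$. The method averages unbiased estimates over random halves of the bands, even though one half need not determine the factors.

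**Index Terms**— Hyperspectral super-resolution, overcomplete tensor decomposition, generic rank, message passing, computational thresholds

## 1. INTRODUCTION

Kanatsoulis, Fu, Sidiropoulos and Ma [1, 2] showed that an HSI and an MSI determine a super-resolution image with generic CPD factors, at ranks that can exceed every dimension of the image. High ranks matter in practice. Their experiment fits 750 terms to an MSI of size $512\times614\times6$.

Their guarantee concerns the global minimizer of a nonconvex criterion, and their algorithm starts from a CPD of the MSI computed by local search. This leaves a basic question open: can an identifiable image also be computed? For cubical random tensors the answer is believed to be negative over most of the identifiable range [9].

We show that thin tensors behave differently. Suppose that the factors are Gaussian, the data are noiseless, and the number of bands is a large constant times the logarithm of the image width. Then the factors can be computed to any fixed accuracy in polynomial time, at ranks arbitrarily close in ratio to the point where uniqueness ends. To our knowledge, this is the first polynomial-time algorithm that asymptotically reaches the generic rank in a format where that rank exceeds all dimensions by an unbounded factor.

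## 2. PROBLEM STATEMENT AND BACKGROUND

The super-resolution image is $\underline Y_S=[\![A,B,C]\!]\in\mathbb R^{n\times n\times K}$. Throughout, $A,B\in\mathbb R^{n\times F}$ have $N(0,1/n)$ entries, $C\in\mathbb R^{K\times F}$ has $N(0,1)$ entries, and all entries are independent. We observe

$$\underline Y_H=[\![P_1A,P_2B,C]\!],\qquad \underline Y_M=[\![A,B,P_MC]\!].$$

The operators $P_1,P_2\in\mathbb R^{m\times n}$ and $P_M\in\mathbb R^{k\times K}$ are arbitrary known matrices of full row rank. The rank $F$ is known.

**Existing Guarantees.** The image is identifiable if $F\le\min\{2^{\lfloor\log_2(nk)\rfloor-2},m^2\}$ [2], and the first term is at most $nk/4$. For $k\ll n$, generic uniqueness of the MSI's CPD extends to $(1-o(1))nk/2$ as $k$ grows [3]. Neither result gives an efficient algorithm.

Algebraic algorithms handle generic tensors of rank up to $4n/3$ [4] and $(2-\varepsilon)n$ [5]. For random cubical tensors, power iterations reach $O(n)$ [6]. Sum-of-squares and spectral methods reach $n^{3/2}$ up to logarithmic factors [7, 8], far below the generic rank, which has order $n^2$. See [9, 10] on going beyond $n^{3/2}$.

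Message passing gives non-rigorous predictions for related bilinear and tensor models [11, 12, 13]. For a single matrix of extensive rank, the original predictions were later found to be inexact [14].

**Challenges.** First, near the generic rank there are almost as many unknowns as observations, so the data must be reused. Second, a spectral initialization depends on those same data. It needs almost half of the bands, and we cannot afford to discard them.

Several of our ingredients are known. Initializing with singular vectors of a slice combination is used in [6]. Recursion (2) below is a state evolution of the type derived in [11, 12]. Self-avoiding tree expansions are used in [15, 16], and averaging over random index subsets recalls color coding [17]. Our contribution is a rigorous analysis at rank $\Theta(nk)$ and a way to reuse the initialization bands without loss.

## 3. PROPOSED APPROACH

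### 3.1. Preliminaries

Replacing each operator $P$ by $(PP^T)^{-1/2}P$ transforms the data invertibly, so we assume orthonormal rows. After a spectral rotation, the MSI consists of the first $k$ bands:

$$T_l=AD_lB^T,\qquad D_l=\operatorname{diag}(c_{l1},\dots,c_{lF}),\qquad l=1,\dots,k.$$

Let $a_f,b_f$ be the columns of $A,B$, and let $c_f=(c_{lf})_{l\le k}$. A subscript $S$ restricts to a set of bands. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_4$ for the Schatten 4-norm, $*$ for the entrywise product, and $G^\circ$ for $G$ with its diagonal set to zero.

Fix $\alpha=(1-\varepsilon)/2$, $\beta=2\alpha<1$ and $\phi(x)=x+\beta/x$. For a half $S$ of the bands and a unit vector $x\in\mathbb R^S$, define

$$M_S(x)=|S|^{-1/2}\sum_{l\in S}x_lT_l=A\operatorname{diag}(\xi)B^T,\qquad \xi_g=\frac{\langle x,c_{g,S}\rangle}{\sqrt{|S|}}.$$

Put $x_f=c_{f,S}/\|c_{f,S}\|$. We use the following result.

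**Theorem 1** [18]. *Let $\Gamma\in\mathbb R^{n\times n}$ have i.i.d. $N(0,1/n)$ entries. Let $U$ be independent of $\Gamma$, with bounded rank and $\|U\|\to\rho$. Then $\|U+\sqrt\beta\,\Gamma\|\to\phi(\max\{\rho,\sqrt\beta\})$ in probability. If $U$ has rank one and $\rho=1$, each leading singular vector of the sum has squared overlap tending to $1-\beta$ with that of $U$.*

### 3.2. A Recursion on Distinct Bands

For $n\times F$ matrices, write

$$\{Y,Z,V\}=YD_lZ^TVD_l .$$

We call the unspecified band index $l$ a *slot*. Starting from $(A^0,B^0)$, set

$$\begin{aligned}A^{t+1}&=\{A,B,B^t\}-\theta_t\{A^t,B^t,B^t\}+\theta_tA^t,\\ B^{t+1}&=\{B,A,A^t\}-\theta_t\{B^t,A^t,A^t\}+\theta_tB^t.\end{aligned}\tag{1}$$

When (1) is unrolled, every occurrence of a brace has its own slot. The unknown $A,B$ enter only through the data, since $\{A,B,V\}=T_lVD_l$ and $\{B,A,V\}=T_l^TVD_l$.

We take $J\ge1$ steps with $\theta_t=0$, followed by $J'$ steps with $\theta_t=(1+r_t)^{-2}$. Here $r_0=0$ and

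$$r_{t+1}=\alpha(1+r_t)\big(1-2\theta_t+\theta_t^2(1+r_t)^2\big).\tag{2}$$

For a set $\mathcal P$ of bands, let $X_f^{\mathcal P}(A^0,B^0)$ be the average of

$$A^{J+J'}(:,f)\,B^{J+J'}(:,f)^T$$

over all assignments of *distinct* bands of $\mathcal P$ to the slots.

### 3.3. Factorization and Super-resolution

> **Algorithm 1** (constants $J',J,R,\delta$, depending on $\varepsilon$)
>
> 1. Add independent Gaussian terms to bring the rank to $\lfloor\alpha nk\rfloor$.
> 2. Estimate the directions $\hat c_f$ by the search in Lemma 2.
> 3. Repeat $R$ times:
>    - Draw a uniformly random half $S$ of the bands.
>    - For each $f$, compute the leading singular pair of $M_S(\hat c_{f,S}/\|\hat c_{f,S}\|)$. Divide it by $\sqrt{1-\beta}$ to get the $f$th columns of $A^0,B^0$.
>    - Cap the singular values of $A^0,B^0$ at $n^\delta$.
>    - Compute $X_f^{S^c}(A^0,B^0)$, using $\sqrt{|S|}\,\hat c_f/\|\hat c_{f,S}\|$ for $c_f$.
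> 4. Let $\hat X_f$ be the average of the $R$ results. Discard the added terms, whose spectra are known.

The condition $\alpha<1/2$ is used three times. It gives $M_S(x_f)$ an informative singular pair. It makes the first $J$ steps, run on the other half of the bands, forget the initial error. It also makes (2) contract during the last $J'$ steps.

For super-resolution, let $\hat{\mathcal X}$ be the matrix with columns $\operatorname{vec}\hat X_f$, with its singular values then capped at 1. Let $\hat\Psi$ have columns $\frac nm\operatorname{vec}(P_1\hat X_fP_2^T)$. Keep the $k$ observed bands, and estimate each band $l>k$ by

$$\tfrac nm\,\hat{\mathcal X}\hat\Psi^\dagger\operatorname{vec}\underline Y_H(:,:,l).\tag{3}$$

The pseudoinverse ignores singular values below $\tau=\varepsilon/5$.

### 3.4. Recovery Guarantees

All statements use the Gaussian noiseless model of Section 2. Running time counts real arithmetic operations and singular value decompositions.

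**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\kappa$ and constants for Algorithm 1 with the following property. Suppose that*

$$\kappa\log n\le k\le\log^2n,\qquad F\le(1-\varepsilon)\frac{nk}{2}.$$

*Then, from the MSI alone, with probability at least $1-\varepsilon$, the output satisfies*

$$\max_f\Big\|\hat c_f-\sigma_f\frac{c_f}{\|c_f\|}\Big\|\le n^{-1/3},\qquad \frac1F\sum_f\|\hat X_f-\sigma_fa_fb_f^T\|_F^2\le\varepsilon,$$

*for some ordering and signs $\sigma_f$. The running time is $e^{O_\varepsilon(k)}n^{O(1)}$, which is polynomial when $k=O(\log n)$.*

Taking the best rank-one approximation of each $\hat X_f$ gives the spatial factors and at most quadruples the squared error.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $\kappa$ with the following property. Suppose that $\kappa\log n\le k\le\log^2n$ and*

$$n\le F\le(1-\varepsilon)\min\{nk/2,\;m^2\}.$$

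*Run Algorithm 1 at a sufficiently small accuracy parameter and apply (3). With probability at least $1-\varepsilon$,*

$$\|\hat{\underline Y}_S-\underline Y_S\|_F^2\le\varepsilon\,\mathbb E\|\underline Y_S\|_F^2 .$$

*The running time is $e^{O_\varepsilon(k)}(nK)^{O(1)}$.*

A standard dimension count shows where identifiability ends.

**Proposition 1.** *(a) If $F>n^2k/(2n+k-2)$, the MSI almost surely has infinitely many essentially different decompositions with $F$ terms.*

*(b) Let $m<n$, $k<K$ and $F\le\min\{mK,n^2\}$. If $F>\min\{(n+m)k/2,\;m^2\}$, then almost surely infinitely many images of rank at most $F$ produce the same HSI and MSI.*

Thus Theorem 2 reaches the uniqueness limit, including its constant. So does Theorem 3 when $m=o(n)$ and the side conditions of (b) hold.

## 4. PROOFS

It suffices to prove the theorems along sequences with $k/\log n\to\infty$ and $k\le\log^2n$, using fixed algorithm constants. If no $\kappa$ worked, the failures would form such a sequence. We ignore rounding of halves and quarters.

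Until Section 4.4, take $F=\lfloor\alpha nk\rfloor=n^{1+o(1)}$. Smaller ranks follow by running the algorithm at a higher accuracy and applying Markov's inequality, because the original and added terms are exchangeable.

Standard Gaussian bounds give the following with probability tending to one.

- $\|A\|,\|B\|,\max_l\|D_l\|\le n^{o(1)}$.
- For $G=A^TA$ or $B^TB$, uniformly in the indices, $G_{ff}=1+o(1)$, $|G^\circ_{fg}|\le n^{-1/2+o(1)}$ and $\sum_g(G^\circ_{fg})^2=(1+o(1))F/n$.
- For each of the boundedly many halves and quarters $S$ that we use, $C_S^TC_S/|S|=I+o(1)$ entrywise, and $\|C_SC_S^T/F-I\|=o(1)$.

We work on these events. When conditioning on $(A,B,C_S)$, we impose only the events determined by those variables.

### 4.1. The Spectral Steps

**Lemma 1.** *Condition on $C_S$ for a half $S$, and fix a unit vector $x$. Let $M=M_S(x)$ have leading singular pair $(u,v)$, and put $N=M-\xi_fa_fb_f^T$.*

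*(a) Fix $\rho\ge\sqrt\beta$. If $\max_g|\xi_g|\le\rho$, then $\|M\|\le\phi(\rho)+o(1)$. If $\max_{g\ne f}|\xi_g|\le\rho$, the same bound holds for $N$.*

*(b) If $x=x_f$, then $\|M\|=1+\beta+o(1)$ and $\|N\|\le2\sqrt\beta+o(1)$. After a common sign change, $\langle u,a_f\rangle$ and $\langle v,b_f\rangle$ equal $\sqrt{1-\beta}+o(1)$.*

*(c) Fix $\lambda_1<\lambda_2$, and consider the event $\|N\|\le\lambda_1$, $\|M\|\ge\lambda_2$, $\|a_f\|,\|b_f\|\le2$. On it, $|\langle u,a_f\rangle\langle v,b_f\rangle|\ge(\lambda_2-\lambda_1)/2$. Moreover, for any unit vector $z$ determined by the other columns of $A,B$, both $\sqrt n\langle z,u\rangle$ and $\sqrt n\langle z,v\rangle$ have uniformly sub-Gaussian tails on this event.*

*At any fixed tolerance, (a) and (b) fail with probability $e^{-\Omega(n)}$.*

*Proof.* We have $\|\xi\|^2/n\to\beta$ and $\max_g|\xi_g|\le1+o(1)$. Fix a small $\eta>0$. Since the columns of $C_S$ are nearly orthogonal, at most $2/\eta^2$ indices have $|\xi_g|>\eta$.

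Given $B$, the sum over the remaining indices is $\Gamma\Sigma^{1/2}$. Here $\Sigma=\sum\xi_g^2b_gb_g^T$ is summed over those indices, and $\Gamma$ is as in Theorem 1 and independent of the large terms. Bernstein's inequality and a net give

$$\|\Sigma-\beta I\|=O\Big(\big(\textstyle\sum\xi_g^4/n\big)^{1/2}+\eta^2\Big)+o(1)=O(\eta)+o(1),$$

except with probability $e^{-\Omega(n)}$.

Theorem 1 now gives (a) and (b) as $\eta\to0$. For (b), note that $\xi_f\to1$ and all other $\xi_g\to0$. The failure bound follows from Gaussian concentration. The norm is Lipschitz in $\Gamma$, and so are the squared overlaps on the set where the singular value gap holds.

The first claim in (c) follows from $\|M\|=\xi_f\langle u,a_f\rangle\langle v,b_f\rangle+u^TNv$. For the second, let $\mathcal N=\left(\begin{smallmatrix}0&N\\N^T&0\end{smallmatrix}\right)$. The singular vector equations give

$$\binom uv=\xi_f\sum_{j\ge0}\|M\|^{-j-1}\mathcal N^j\binom{\langle b_f,v\rangle a_f}{\langle a_f,u\rangle b_f}.$$

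Pad $z$ with zeros. Its inner product with the left side is at most a constant times

$$\sum_{j\ge0}\lambda_2^{-j}\big(|\langle\mathcal N^jz,(a_f,0)\rangle|+|\langle\mathcal N^jz,(0,b_f)\rangle|\big).$$

Given $N$ and $z$, these inner products are Gaussian with standard deviation at most $\lambda_1^j/\sqrt n$. Their sub-Gaussian norms therefore sum geometrically. ∎

**Lemma 2.** *With probability tending to one, all vectors $c_f/\|c_f\|$ can be computed, up to order and sign, with error at most $n^{-1/3}$ in time $e^{O(k)}n^{O(1)}$.*

*Proof.* Fix $\rho\in(0.99,1)$ with $\rho^2>\max\{\beta,1-\beta\}$, and fix $\lambda\in(\phi(\rho),\phi(1))$. For a half $S$, take a net of the unit sphere of $\mathbb R^S$ with a small constant mesh. It has $e^{O(k)}$ points, so Lemma 1 applies at all of them. Accept a net point $x$ if $\|M_S(x)\|\ge\lambda$.

By (a), the linear map $M_S$ is bounded on the net, and hence on the sphere. By (b), the net point nearest to each $x_f$ is therefore accepted.

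Conversely, an accepted point has $|\xi_f|>\rho$ for some $f$. Every other index then has $\xi_g^2\le1-\rho^2+o(1)<\beta$. Thus $\|N\|\le2\sqrt\beta+o(1)$, and (c) applies. Two accepted points belong to the same $f$ exactly when $|\langle x,x'\rangle|>1/2$. Keep one for each $f$, with its singular pair $(u,v)$.

For $l\notin S$,

$$u^TT_lv=\langle u,a_f\rangle\langle v,b_f\rangle\,c_{lf}+\sum_{g\ne f}\langle u,a_g\rangle\langle v,b_g\rangle\,c_{lg}.$$

The first coefficient is bounded away from zero. Given $(A,B,C_S)$, the sum is Gaussian. Its variance is at most $Fn^{-2+o(1)}$, by (c) and a union bound over the net. We thus obtain $c_{f,S^c}$ up to scale, with relative error $n^{-1/2+o(1)}$.

Do this with $S^c$ equal to the first, middle and last half of the bands. Distinct columns are nearly orthogonal on each shared quarter. The three pieces can therefore be matched and rescaled to agree. ∎

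For a half $S$, let $(u_f,v_f)$ be the leading pair of $M_S(x_f)$, signed as in Lemma 1(b). Let $\tilde A,\tilde B$ have columns $u_f/\sqrt{1-\beta}$ and $v_f/\sqrt{1-\beta}$. These *ideal starting matrices* depend only on $(A,B,C_S)$. Put $E_A=\tilde A-A$ and $E_B=\tilde B-B$.

**Lemma 3.** *There is an event determined by $(A,B,C_S)$, of probability tending to one, on which $\|\tilde A\|_4^4,\|\tilde B\|_4^4\le n^{1+o(1)}$. On this event, $G=A^TE_A$ and $G=B^TE_B$ have diagonal entries $o(1)$ and satisfy*

$$\max_{f,g}|G^\circ_{fg}|\le n^{-1/2+o(1)},\qquad\|G^\circ\|_4^4\le n^{1+o(1)}.\tag{4}$$

*Also, $L=1+\frac2k\max_G\|G^\circ*G^\circ\|_F$ has bounded moments of every fixed order on this event.*

*Proof.* Lemma 1(b) controls the diagonal. By Lemma 1(c), each $\sqrt n\,G^\circ_{fg}$ is sub-Gaussian. This gives the entrywise bound. It also gives the moment bound, by Minkowski's inequality applied to $\sum(G^\circ_{fg})^4$, since $F/(nk)$ is bounded.

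For $g\ne f$, let $(u'_g,v'_g)$ be the leading pair of $M_S(x_g)$ with the $f$th term deleted. It is independent of $(a_f,b_f)$. Hence it solves the singular vector equations of $M_S(x_g)$ up to a residual $n^{-1/2+o(1)}$. By the gap in Lemma 1(b), it is within that distance of $\pm(u_g,v_g)$.

Lemma 1(c) with $z=u'_g$ now gives $|\langle u_f,u_g\rangle|\le n^{-1/2+o(1)}$, and likewise for $v$. Thus $\|\tilde A\|_4^4=\|\tilde A^T\tilde A\|_F^2\le n^{1+o(1)}$. Finally, $\|A^TE_A\|_4\le\|A\|\|E_A\|_4$, and removing the diagonal changes this norm by $O(F^{1/4})$. The same holds for $B$. ∎

The matrices $A^TA$ and $B^TB$ also satisfy (4).

### 4.2. Second Moments

Expand (1) with $A^0=A+E_A$ and $B^0=B+E_B$. The result is a linear combination of *words*, meaning nested braces with leaves $A,B,E_A,E_B$. Since $\theta_0=0$, an error leaf occurs only inside $\{A,B,E_B\}$ or $\{B,A,E_A\}$.

A term of the output is $W_f=Y(:,f)Z(:,f)^T$ for two words $Y,Z$. If it has $s$ slots, multiplying out gives

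$$W_f=\sum_{g_0,\dots,g_s}\ \prod_{\text{slots}}c_{lg_i}c_{lg_j}\ \prod_{i=1}^sG_i(g_{i-1},g_i)\ a_{g_0}b_{g_s}^T.\tag{5}$$

We call $0,\dots,s$ *positions* and the $g_i$ *labels*. One position, the *root*, has its label fixed to $f$. Each *link* $G_i$ is either *ordinary* ($A^TA$ or $B^TB$) or an *error link* (a matrix $G$ from Lemma 3, possibly transposed).

A brace $\{Y,Z,V\}$ contributes one position, between $Y$ and $Z^T$, and one link, between $Z^T$ and $V$. Its slot joins the new position to the position at the right end of $V$. The slots therefore form a spanning tree on the positions.

This ordered rooted tree determines an error-free word of $A^t$, or of $B^t$. Indeed, the outer brace sits at the leftmost child of the root. The word $Y$ occupies the positions to its left, and $Z$ occupies its descendants to its right.

Call a partition of the positions *admissible* if every block is an interval, is connected in the tree, and contains no error link. Contracting the blocks gives a *skeleton*. Let $\operatorname{sk}$ send a word to the formal sum of its skeletons, and let $\chi$ indicate that a word has no error leaf. Extend both linearly. Then

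$$\operatorname{sk}\{Y,Z,V\}=\chi(Z)\chi(V)\operatorname{sk}Y+\{\operatorname{sk}Y,\operatorname{sk}Z,\operatorname{sk}V\}.\tag{6}$$

To see this, suppose first that the outer slot lies inside a block. That block is an interval, so it absorbs all of $Z$ and $V$, which gives the first term. Otherwise $Y,Z,V$ are partitioned separately, which gives the second. In the same way, a skeleton of $W$ is a pair of skeletons of its two words.

Let $\bar W_f$ be the average of (5) over distinct bands in a set $\mathcal P$ of size $h$. We use $\mathcal P=S^c$, or all $k$ bands when there are no error leaves. In the latter case put $L=1$. Define

$$\langle\!\langle W,W'\rangle\!\rangle=\frac1F\sum_f\mathbb E\,\langle\bar W_f,\bar W'_f\rangle,$$

where the expectation is over the rows of $C$ in $\mathcal P$ only.

**Lemma 4.** *For fixed $W,W'$,*

$$\langle\!\langle W,W'\rangle\!\rangle=\sum\frac1F\mathbf 1^TQ_1\cdots Q_q\mathbf 1+o(1)L^{O(1)}.\tag{7}$$

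*The sum runs over pairs of skeletons of $W$ and $W'$ with the same ordered rooted tree. Here $Q_i=h^{-1}G_i^\circ*G_i'^\circ$, where $G_i,G_i'$ are their $i$th links. The formula is unchanged if the summands in (5) acquire boundedly many factors $w_{g_i}$, where $w$ is independent of the bands in $\mathcal P$ and $\max_g|w_g-1|=o(1)$.*

*Proof.* Split each sum (5) according to which positions have equal labels. Call a slot *proper* if its two labels differ.

A band occurs at most once in each of $W,W'$. A nonzero expectation therefore requires each proper slot to share its band and its pair of labels with a proper slot of the other term. Since the trees are connected, both terms use the same labels, say $q+1$ of them. Each has $j\ge q$ proper slots.

Fix the two partitions and the correspondence between their blocks. Averaging the Gaussian product over bands gives a factor $O(h^{-j})$ that does not depend on the label values. If $j=q$ and the proper slots form the same tree, this factor is $h^{-q}(1+O(1/h))$. Indeed, each proper slot has one possible partner. Any further band coincidence costs another $1/h$, and an unmatched improper slot contributes $\mathbb Ec^2=1$.

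It remains to sum the links and the two end factors $\langle a_{g_0},a_{g_0'}\rangle$ and $\langle b_{g_s},b_{g'_{s'}}\rangle$ over the labels, and to divide by $F$. Each label sequence changes value at least $q$ times. Hence there are at least $2q$ off-diagonal factors, and by (4) the absolute sum is at most $F^qn^{-q+o(1)}=n^{o(1)}$.

One more off-diagonal factor makes the sum negligible. We may therefore assume that all blocks are intervals and that the two sequences have the same first and last labels. We may also drop the requirement that labels be distinct, provided we keep the matrices $G^\circ$ between blocks. The added terms have one fewer free label and are negligible.

Suppose that the two sequences visit the labels in different orders. Let $p$ end their common initial segment, followed by $g$ in one sequence and $g'$ in the other. Summing over that segment produces

$$H(g,g')=\sum_p\omega_p\,G^\circ(p,g)\,G'^\circ(p,g'),\qquad|\omega_p|\le n^{o(1)}.$$

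By (4) and Hölder's inequality, $\|H\|_F\le n^{1/2+o(1)}$. Thus $\sum_{g,g'}|H(g,g')|\le n^{3/2+o(1)}$. If $d+1$ labels remain, including $g$ and $g'$, they carry $2d$ off-diagonal factors. The contribution is at most

$$F^{-1}\,n^{3/2}\,F^{d-1}\,n^{-d+o(1)}=n^{-1/2+o(1)}.$$

If the orders agree, the contribution is $O(h^{q-j})$ times

$$F^{-1}\mathbf 1^T\Lambda_0Q_1\Lambda_1\cdots Q_q\Lambda_q\mathbf 1.$$

The diagonal matrices $\Lambda_i$ collect the factors inside the $i$th blocks, including any $w$. They equal $o(1)$ if either block contains an error link, and $I+o(1)$ otherwise. By Cauchy–Schwarz,

$$\|Q_i\|^2\le\|h^{-1}G_i^\circ*G_i^\circ\|\,\|h^{-1}G_i'^\circ*G_i'^\circ\|.\tag{8}$$

Each norm on the right is at most $L$ for an error link. For an ordinary link it is $F/(nh)+o(1)$, because all row and column sums have that value.

Hence terms with $j>q$ vanish. Finally, $j=q$ holds exactly when every block is connected in the tree. The surviving terms are those in (7). ∎

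### 4.3. Proof of Theorem 2

By induction, $\chi(A^t)=\chi(B^t)=1$. Equations (1) and (6) then give

$$\operatorname{sk}A^{t+1}=A+\{A,B,\operatorname{sk}B^t\}-\theta_t\{\operatorname{sk}A^t,\operatorname{sk}B^t,\operatorname{sk}B^t\},\tag{9}$$

and symmetrically for $B$. Below, mean squared error is also averaged over $f$.

**Step 1: all bands, started at the truth.** Take $h=k$ and $E_A=E_B=0$. Every $Q_i$ is nonnegative with row sums $\alpha+o(1)$. By Lemma 4, limiting second moments can be computed by treating distinct skeletons as orthogonal, with squared norm $\alpha^q$ for $q$ links.

Suppose that $\operatorname{sk}A^t-A$ and $\operatorname{sk}B^t-B$ have squared norm $r_t$. Then $A\otimes B-\theta_t\operatorname{sk}A^t\otimes\operatorname{sk}B^t$ has squared norm $1-2\theta_t+\theta_t^2(1+r_t)^2$. In (9), the third argument contributes $1+r_t$ and the new link contributes $\alpha$. This is recursion (2).

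The first $J$ steps give $r_J\le\alpha/(1-\alpha)\le1$. Each later step gives

$$r_{t+1}=\alpha\,r_t\,\frac{2+r_t}{1+r_t}\le\beta r_t.$$

So the mean squared error of $X_f^{\{1,\dots,k\}}(A,B)$ as an estimate of $a_fb_f^T$ tends to

$$(1+r_{J+J'})^2-1\le3\beta^{J'}.\tag{10}$$

This bound does not depend on $J$.

**Step 2: half of the bands forgets the start.** Take $\mathcal P=S^c$, so that $F/(nh)\to\beta$. Let $\tilde X_f^S$ be $X_f^{S^c}(\tilde A,\tilde B)$, computed with the spectra scaled as in the algorithm. The scale factors are $w_f=\sqrt{|S|}/\|c_{f,S}\|=1+o(1)$. They depend only on $C_S$, so by Lemma 4 their effect vanishes in mean square.

Give a skeleton a weight equal to the product of $\sqrt\beta$ over its ordinary links and $\sqrt L$ over its error links. By (7) and (8), the root mean square of a combination of terms is asymptotically at most the total weight of its skeleton expansion, with coefficients taken in absolute value.

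By (9), the error-free part of $\operatorname{sk}A^J$ has one word with $j$ links for each $j\le J$. Its total weight is at most $p_0=1/(1-\sqrt\beta)$. There is exactly one word with an error leaf, and its weight is $e_J=\sqrt L\,\beta^{(J-1)/2}$.

Each later step is majorized coefficientwise by $x\mapsto1+x+x^3$. Let $\Pi$ be the square of the $J'$-fold iterate of this polynomial. The output skeletons that contain an error leaf have total weight at most $\Pi(p_0+e_J)-\Pi(p_0)$. Since $L$ has bounded moments, on the event of Lemma 3 we obtain

$$\frac1F\sum_f\mathbb E\|\tilde X_f^S-X_f^{S^c}(A,B)\|_F^2\le O_{\beta,J'}(\beta^{J})+o(1).\tag{11}$$

The same argument bounds the mean square of $X_f^{S^c}(A,B)$ by $\Pi(p_0)^2+o(1)$, for every $J$.

**Step 3: averaging restores all bands.** Choosing distinct bands uniformly inside a uniformly random half is the same as choosing them uniformly among all bands. Thus, given $A,B,C$,

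$$\mathbb E_S\,X_f^{S^c}(A,B)=X_f^{\{1,\dots,k\}}(A,B).$$

An average over $R$ independent halves differs from the right side by at most $\Pi(p_0)^2/R+o(1)$ in mean square.

Combine this with (10) and (11) by the triangle inequality. The average of the $R$ matrices $\tilde X_f^S$ has root mean squared error at most

$$\sqrt{3\beta^{J'}}+O_{\beta,J'}(\beta^{J/2})+\Pi(p_0)/\sqrt R+o(1).$$

Choose $J'$ first, and then $J$ and $R$, to make this as small as desired.

**Step 4: computed inputs.** We first cap the singular values of $\tilde A$ at $n^\delta$. The argument for $\tilde B$ is identical. The change $\Delta$ satisfies

$$\|\Delta\|_F^2\le n^{-2\delta}\|\tilde A\|_4^4\le n^{1-2\delta+o(1)}.$$

Also, $\Delta=\tilde A\Phi=\Phi'\tilde A$ for contractions $\Phi,\Phi'$. So the rows and columns of $A^T\Delta$ have norm at most $n^{o(1)}$, as do those of every other link.

For a fixed assignment of distinct bands, the Gaussian products in (5) are orthogonal for different label sequences. Indeed, a nonzero covariance forces equality of labels to propagate from the root along the tree. Each product has second moment at most $3^s$. Therefore

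$$\frac1F\sum_f\mathbb E\|W_f\|_F^2\le\frac{O(1)}F\sum_{g_0,\dots,g_s}\prod_iG_i(g_{i-1},g_i)^2 .$$

If some link contains $\Delta$, sum from both ends toward that link. This gives the bound $n^{-2\delta+o(1)}$, so capping has a vanishing effect.

Next replace the ideal inputs by the computed ones. By Lemma 2 and the gap in Lemma 1(b), the computed spectra and singular vectors are within $n^{-1/3+o(1)}$ of the ideal ones, up to order and signs. The recursion respects these ambiguities. Multiplying the $f$th starting columns by signs $\sigma,\sigma'$ and the spectrum by $\sigma\sigma'$ multiplies the $f$th output by $\sigma\sigma'$.

Capping is a projection onto a convex set, so it does not increase Frobenius distances. All input matrices now have operator norm at most $n^{\delta+o(1)}$ and Frobenius error at most $\sqrt F\,n^{-1/3+o(1)}$. Let $d$ be the degree of the output polynomial, and take $\delta=1/(10d)$. Replacing one factor at a time shows that the output changes by $o(1)$ in mean square.

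Markov's inequality completes the error bound. There are boundedly many slots, so the averages involve $k^{O(1)}$ assignments. Together with Lemma 2, this gives the running time. ∎

### 4.4. Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Apply Theorem 2 with accuracy $\varepsilon'\ll\varepsilon$. Estimate (3) does not depend on the order or signs of the $\hat X_f$. Let $\mathcal X$ have columns $\operatorname{vec}(a_fb_f^T)$, and let $\Psi$ have columns $\frac nm\operatorname{vec}(P_1a_fb_f^TP_2^T)$.

Algorithm 1 commutes with rotations of the two spatial modes, so the law of its errors is rotation invariant. The map $X\mapsto\frac nmP_1XP_2^T$ preserves squared norm on average over rotations. Hence, with probability at least $1-\varepsilon'-\sqrt{\varepsilon'}-o(1)$,

$$\|\hat\Psi-\Psi\|_F^2\le\sqrt{\varepsilon'}\,F,\qquad\|\hat{\mathcal X}-\mathcal X\|_F^2\le(\varepsilon'+o(1))F.$$

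The second bound uses $\mathbb E\|\mathcal X^T\mathcal X-I\|_F^2=o(F)$, which shows that capping barely moves $\mathcal X$.

We use the Marchenko–Pastur theorem in the form of [19]. It holds for i.i.d. isotropic columns $y\in\mathbb R^p$ if $\operatorname{Var}(y^TMy)=o(p^2)$ for all $M$ of bounded norm. The columns of $m\Psi$ are Kronecker products of independent standard Gaussian vectors. Here $p=m^2$, and the Gaussian Poincaré inequality bounds the variance by $O(m^3)$.

The limiting singular values are therefore at least $1-\sqrt{1-\varepsilon}>2\tau$. So only $o(F)$ singular values of $\Psi$ lie below $2\tau$, with probability tending to one. If $F/m^2\to0$, this follows directly from $\mathbb E\|\Psi^T\Psi-I\|_F^2=o(F)$.

By Mirsky's inequality, $\hat\Psi$ has at most $o(F)+\|\hat\Psi-\Psi\|_F^2/\tau^2$ singular values below $\tau$. Writing $\hat\Psi^\dagger\Psi=\hat\Psi^\dagger\hat\Psi+\hat\Psi^\dagger(\Psi-\hat\Psi)$ gives

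$$\|\hat{\mathcal X}\hat\Psi^\dagger\Psi-\mathcal X\|_F\le\|\hat{\mathcal X}-\mathcal X\|_F+\frac2\tau\|\hat\Psi-\Psi\|_F+o(\sqrt F).$$

Each row $l>k$ of $C$ is standard Gaussian and independent of these matrices. The square of the left side is thus the conditional expected squared error in that band. Since $\mathbb E\|\underline Y_S\|_F^2=FK$, Markov's inequality finishes the proof when $\varepsilon'$ is small enough. ∎

*Proof of Proposition 1.* At almost every point, a polynomial map into a space of lower dimension has a fiber of positive dimension. This gives (a), since there are $F(2n+k-2)$ parameters after scaling is removed.

For (b), suppose first that $F>m^2$. Add a vector in $\ker\Psi$ to row $k+1$ of $C$. The observations stay fixed. The image changes, because $\mathcal X$ almost surely has full column rank.

Now suppose that $F>(n+m)k/2$. Choose coordinates with $P_1=P_2=[I\ 0]$. The last $n-m$ rows of $A$ and $B$ contain $2(n-m)F$ parameters. They affect no HSI entry and only $k(n^2-m^2)$ MSI entries, so the fiber has positive dimension.

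Distinct points of this fiber give distinct images. Indeed, the off-diagonal spatial blocks of the image determine those rows linearly, because the Khatri–Rao products $C\odot P_2B$ and $C\odot P_1A$ almost surely have full column rank when $F\le mK$. ∎

## 5. CONCLUSION

For noiseless Gaussian CPD tensors with a large enough logarithmic number of bands, approximate factorization is possible in polynomial time up to the generic rank. Combined with an HSI and known degradation operators, this gives super-resolution at ranks approaching $\min\{nk/2,m^2\}$.

The result is asymptotic. The exponent in the running time depends on the accuracy, and we do not claim that the algorithm is practical. Proposition 1 concerns exact uniqueness and is not a lower bound on approximation error. Exact recovery at the same threshold, a constant number of bands, noisy data and unknown spatial operators are not treated here.
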